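# ONE-TERM AND PARAMETER-FREE VARIATIONAL PRINCIPLES FOR MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maximal monotone operators of type (D) on an arbitrary Banach space, whose graphs depend lower semicontinuously on a parameter from a paracompact space. We show that the Borwein–Preiss series in Georgiev's parametric variational principle can be replaced by one term, the subdifferential of a power of an equivalent norm. This norm is arbitrarily close to the given one and varies continuously with the parameter. The perturbed problem has exactly one solution, which is continuous in the parameter. Type (D) and lower semicontinuity are both necessary if this is to hold for all translates of the operators.

For a regular Lindelöf parameter space and a closed bounded convex constraint set, we prove that the norm can always be chosen independent of the parameter if and only if the set is weakly compact or the parameter space has the Menger property.

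The results are applied to single-valued variational inequalities and to Nash equilibria. In the single-valued case weak\* continuity in the parameter is shown to be insufficient, and it is replaced by continuity in the sense of uniform convergence on the constraint set.

*2020 Mathematics Subject Classification:* 49J40, 47H05, 47J20, 46B03, 54D20.

*Key words:* variational inequalities, monotone operators of type (D), variational principles, renorming, Menger property, Nash equilibrium.

## 1. Preliminaries

The principles of Ekeland [7], Borwein–Preiss [1] and Deville–Godefroy–Zizler [4] produce a minimizer by means of a small perturbation. For convex functions depending on a parameter, Georgiev [8], Veselý [23] and Deville–Procházka [6] obtained minimizers that depend continuously on it. Georgiev [9, 10] carried this over to monotone operators.

Let $Y$ be a non-empty closed convex subset of a real Banach space $E$, and let $A:Y\to E^*$ be monotone. The *Stampacchia* and *Minty* inequalities ask for $v\in Y$ such that, respectively,
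$$\langle A(v),v-y\rangle\le0\quad\forall y\in Y,\qquad\qquad \langle A(y),v-y\rangle\le0\quad\forall y\in Y.$$
By Minty's lemma they are equivalent if $A$ is *hemicontinuous*, that is, weak\* continuous on segments. The first one reads $0\in A(v)+N_Y(v)$, where $N_Y$ is the normal cone operator.

Our starting point is Theorem 2 of [10]. There $X$ is paracompact, the norm of $E$ is Gâteaux differentiable and $Y$ is weakly compact. The mapping $A:X\times Y\to E^*$ is weak\* continuous in $x$, and in $y$ it is monotone and weak\* continuous on finite dimensional subspaces. A continuous $y_0:X\to Y$ is given which satisfies, with strict inequality,
$$\langle A(x,y),y_0(x)-y\rangle\le\varepsilon\qquad\forall x\in X,\ y\in Y.\tag{1}$$
For $\lambda>0$ and $p>1$ the theorem asserts that both inequalities for $A+\varepsilon\lambda^{-p}\Gamma$ have a continuous solution $v:X\to Y$. Here
$$\Gamma(x,y)=\sum_{n=0}^\infty\mu_n\nabla_y\|y-y_n(x)\|^p,\qquad\sum_{n=0}^\infty\mu_n=1,\tag{2}$$
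the $y_n:X\to Y$ are continuous and tend uniformly to $v$, and
$$\|v(x)-y_0(x)\|\le\lambda,\qquad\langle A(x,v(x)),v(x)-y\rangle\le\frac{\varepsilon p}{\lambda}\operatorname{diam}Y\quad\forall y\in Y.\tag{3}$$

The continuity assumption in $x$ needs a correction.

**Example 1.** Let $Y$ be the unit ball of $\ell_2$ and $X=\{0\}\cup\{1/n:n\ge1\}$. Put $A(0,y)=0$ and $A(1/n,y)=e_n$. All the above assumptions hold with $y_0=0$ and $\varepsilon=2$. For $p=2$, $\lambda=32$ and $y=-e_n$, (3) gives $\langle e_n,v(1/n)\rangle\le-3/4$. Hence $v(1/n)$ cannot converge in norm.

The gap is in [10, Lemma 1], where the point that almost attains a supremum depends on $n$. That step requires
$$\lim_{x\to x_0}\ \sup_{w\in Y}|\langle A(x,y)-A(x_0,y),y-w\rangle|=0\qquad\forall x_0\in X,\ y\in Y.\tag{4}$$
For bounded $Y$, condition (4) follows from norm continuity of each $A(\cdot,y)$, so it is weaker than the equicontinuity used in [9]. It follows from weak\* continuity if $X$ is metrizable and $Y$ is norm compact.

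We improve the corrected theorem in three directions.

* *The perturbation.* After an arbitrarily small change of the norm, a single term centred at $y_0(x)$ suffices. The solution is unique, and the factor $p$ in (3) becomes $1+\eta$ for any $\eta>0$ (Theorem 5, Corollary 10). The form (2) in the original norm is also recovered (Corollary 11).
* *The assumptions.* We need no smoothness of $E$, and the operators may be set-valued, with moving and unbounded domains. Weak compactness is replaced by type (D), and (4) by lower semicontinuity of the graphs. These two conditions are necessary (Proposition 6).
* *The dependence on the parameter.* One norm serves all parameters if $X$ has the Menger property, for instance if it is $\sigma$-compact. For regular Lindelöf $X$ and bounded $Y$ which is not weakly compact, this condition is exact (Theorem 8).

In [6, 8, 9, 10, 23] the perturbation depends on the parameter. Topalova and Zlateva found one perturbation for a convergent sequence of functions [20], and one for a dense $G_\delta$ set of parameters [21]. Their functions need not be convex. Monotonicity allows us to treat every value of the parameter.

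Several ideas are borrowed. Shrinking the sets of approximate solutions by successive perturbations is the method of [4, 6]. Formula (10) below comes from Godefroy's transfer technique for rotund norms [5, Section II.2]. In reflexive spaces, case (c) of Theorem 5 is essentially the Browder–Tikhonov regularization [2], so the new content lies mainly in cases (a) and (b).

We identify an operator $T:E\rightrightarrows E^*$ with its graph. A maximal monotone $T$ is of *type (D)* [11] if every $(z^{**},z^*)\in E^{**}\times E^*$ satisfying $\langle y^*-z^*,y-z^{**}\rangle\ge0$ for all $(y,y^*)\in T$ is the weak\*$\times$norm limit of a bounded net in $T$. We use the following known facts.

**(D1)** ([14, Theorem 4.4], [15, Theorem 3.6].) For a maximal monotone $T$, type (D) is equivalent to each of the conditions
$$\inf_{(y,y^*)\in T}\langle y^*-z^*,y-z^{**}\rangle\le0\qquad\forall(z^{**},z^*)\in E^{**}\times E^*,\tag{5}$$
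$$\inf_{(y,y^*)\in T}\Big[\tfrac12\|y-z\|^2+\tfrac12\|y^*-z^*\|^2+\langle y^*-z^*,y-z\rangle\Big]=0\qquad\forall(z,z^*)\in E\times E^*.\tag{6}$$

**(D2)** ([11], [15, Lemma 3.5]; see also [18].) Subdifferentials of proper lower semicontinuous convex functions are maximal monotone of type (D). So is $T+\partial f$, if $T$ is of type (D) and $f:E\to\mathbb R$ is continuous and convex.

**(D3)** ([15, Theorems 2.2 and 2.5].) If $T$ is of type (D), $\beta>0$ and $\sup_{(y,y^*)\in T}\langle y^*-z^*,z-y\rangle<\beta^2$, then some $(y,y^*)\in T$ satisfies $\|y-z\|<\beta$ and $\|y^*-z^*\|<\beta$.

We call a family $(T_x)_{x\in X}$ *admissible* if each $T_x$ is maximal monotone of type (D) and the graphs are lower semicontinuous in the norm of $E\times E^*$:
$$\lim_{x\to x_0}\operatorname{dist}\big((y,y^*),T_x\big)=0\qquad\forall x_0\in X,\ (y,y^*)\in T_{x_0}.$$

A space $X$ is *Menger* if from every sequence of open covers one can select finite subfamilies which together cover $X$. Every $\sigma$-compact space is Menger, and the converse holds for Polish spaces [13]. The property is preserved by countable unions and by products with compact spaces, so it passes from $X$ to $X\times(0,\infty)$. We need a theorem of Hurewicz and Pawlikowski [19, Corollary 4].

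**(M)** Suppose that in each round $n=1,2,\dots$ one player presents an open cover of a Menger space $X$, and the other selects finitely many of its members. For every strategy of the first player there is a play in which each point is covered in infinitely many rounds.

## 2. Approximate solutions of the perturbed problem

Fix $p>1$. Let $\mathcal N$ be the set of convex, even, positively $p$-homogeneous functions $H$ on $E$ with $\|\cdot\|^p\le H\le2\|\cdot\|^p$. Its members are $p$-th powers of equivalent norms, and they are equi-Lipschitz on bounded sets. The set $\mathcal N$ is complete in the metric
$$d(G,H)=\sup_{\|y\|\le1}|G(y)-H(y)|.$$
For $H\in\mathcal N$ and a convex function $f$ put
$$\gamma_H(y,y^*)=\sup_{w\in E}\big[\langle y^*,y-w\rangle+H(y)-H(w)\big],\qquad \Delta_f(y,z)=f(y)+f(z)-2f\Big(\frac{y+z}2\Big).$$
Both are non-negative, and $\gamma_H(y,y^*)=0$ exactly when $-y^*\in\partial H(y)$. The supremum may be restricted to $\|w\|^{p-1}\le\|y^*\|$. Hence $\gamma$ is Lipschitz in $(H,y,y^*)$ on bounded sets.

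If $(y,y^*)$ and $(z,z^*)$ belong to the same monotone operator and $G,H\in\mathcal N$, then
$$\Delta_H(y,z)\le\gamma_H(y,y^*)+\gamma_H(z,z^*),\tag{7}$$
$$(H-G)(y)-(H-G)(z)\le\gamma_H(y,y^*)+\gamma_G(z,z^*),\tag{8}$$
$$\langle z^*,y-z\rangle+H(y)-H(z)\le\gamma_H(y,y^*).\tag{9}$$
For (7) take $w=(y+z)/2$ in both suprema. For (8) take $w=z$ in the first and $w=y$ in the second. For (9) take $w=z$. In each case use $\langle y^*-z^*,y-z\rangle\ge0$.

Since $p>1$, for each $M>0$ there is $R(M)\ge M$ with the following property: if $H\in\mathcal N$, $\|z\|,\|z^*\|\le M$ and the left side of (9) is at most $1$, then $\|y\|\le R(M)$.

**Lemma 2.** *Let $T$ be maximal monotone of type (D) and let $H\in\mathcal N$.*

(a) *If $\langle z^*,v-z\rangle+H(v)-H(z)\le0$ for all $(z,z^*)\in T$, then $0\in T(v)+\partial H(v)$.*

(b) *$\inf_T\gamma_H=0$.*

(c) *If the domain of $T$ lies in a weakly compact convex set, then $T+\partial H$ has a zero.*

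**Proof.** By (D2), $S=T+\partial H$ is maximal monotone of type (D). Denote the left side of (9) by $\Phi(y;z,z^*)$. For $u^*\in\partial H(z)$ we have $\langle z^*+u^*,y-z\rangle\le\Phi(y;z,z^*)$. Thus (a) follows from the maximality of $S$.

Let $F=\{(z_i,z_i^*)\}$ be a finite subset of $T$. For a convex combination $y=\sum\alpha_iz_i$,
$$\sum_i\alpha_i\Phi(y;z_i,z_i^*)\le-\tfrac12\sum_{i,j}\alpha_i\alpha_j\langle z_i^*-z_j^*,z_i-z_j\rangle\le0.$$
The minimax theorem gives $y_F\in\operatorname{conv}\{z_i\}$ with $\Phi(y_F;z_i,z_i^*)\le0$ for all $i$. Over the sets $F$ containing one fixed pair, the net $(y_F)$ is bounded. A weak\* cluster point $z^{**}$ of it satisfies $\langle w^*,z^{**}-w\rangle\le0$ for all $(w,w^*)\in S$.

In case (c) we have $z^{**}\in E$, and $0\in S(z^{**})$ by maximality. In general, type (D) gives a bounded net $(y_\alpha)$ and $y_\alpha^*\in T(y_\alpha)$, $u_\alpha^*\in\partial H(y_\alpha)$ with $\|y_\alpha^*+u_\alpha^*\|\to0$. The $u_\alpha^*$ are bounded and $\gamma_H(y_\alpha,-u_\alpha^*)=0$. Therefore $\gamma_H(y_\alpha,y_\alpha^*)\to0$, which is (b). $\square$

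For the rest of this section $(T_x)$ is admissible. For $e>0$ put
$$\Omega(x,H,e)=\{y:\ \gamma_H(y,y^*)<e\text{ for some }y^*\in T_x(y)\}.$$
Let $W_r$ be the set of pairs $(x,H)\in X\times\mathcal N$ for which there is $e>0$ such that $\operatorname{diam}\Omega(x',H',e)\le r$ for all $(x',H')$ in some neighbourhood of $(x,H)$. The sets $W_r$ are open and increase with $r$.

**Lemma 3.** *Let $x\mapsto H_x\in\mathcal N$ be continuous, with $(x,H_x)\in W_r$ for all $x\in X$ and $r>0$. Then $T_x+\partial H_x$ has exactly one zero $v(x)$, and $v$ is continuous.*

**Proof.** Fix $x$. By Lemma 2(b) there are $(y_k,y_k^*)\in T_x$ with $\gamma_{H_x}(y_k,y_k^*)\to0$. The diameter of $\Omega(x,H_x,e)$ tends to $0$ with $e$, so $(y_k)$ is a Cauchy sequence. Its limit is a zero by (9) and Lemma 2(a). Every zero belongs to all the sets $\Omega(x,H_x,e)$, so there is only one.

Fix $x_0$ and $r$, and take $e$ as in the definition of $W_r$. There is $v^*\in T_{x_0}(v(x_0))$ with $\gamma_{H_{x_0}}(v(x_0),v^*)=0$. The graphs are lower semicontinuous and $\gamma$ is continuous, so for $x$ near $x_0$ the set $\Omega(x,H_x,e)$ contains a point within $r$ of $v(x_0)$. It also contains $v(x)$. Hence $\|v(x)-v(x_0)\|\le2r$ for $x$ near $x_0$. $\square$

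We now describe the building blocks of the new norm. For a reflexive space $Z$ and a bounded linear operator $L:Z\to E$ put
$$h_L(y)=\min_{a\in Z}\big(\|y-La\|^p+\|a\|_Z^p\big).\tag{10}$$
This is the $p$-th power of a seminorm, and $0\le h_L\le\|\cdot\|^p$. If $a,a'$ are minimizers for $y,y'$, then
$$\Delta_{\|\cdot\|_Z^p}(a,a')\le\Delta_{h_L}(y,y'),\qquad\|y-y'\|\le h_L(y)^{1/p}+h_L(y')^{1/p}+\|L(a-a')\|.\tag{11}$$
The first inequality follows by using $(a+a')/2$ as a competitor at $(y+y')/2$. The second is the triangle inequality.

Suppose that the norm of $E$ is Gâteaux (Fréchet) differentiable away from $0$. At each $y$, the convex function $h_L$ is touched from above by the differentiable function $\|\cdot-La\|^p+\|a\|_Z^p$. So $h_L$ is differentiable in the same sense. The functions $h_L$ are equi-Lipschitz on bounded sets. By dominated convergence of the difference quotients, the same differentiability holds for every sum
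$$\|\cdot\|^p+\sum_{n\ge1}\mu_nh_{L_n},\qquad\mu_n\ge0,\quad\sum_{n\ge1}\mu_n\le1.\tag{12}$$
All such sums belong to $\mathcal N$.

The next lemma is our main tool. One block of finite rank shrinks the sets of approximate solutions for many parameters at once.

**Lemma 4.** *Let $G\in\mathcal N$, let $r,\mu,M>0$, and let $L:\ell_p^m\to E$ be linear, with $G+\mu h_L\in\mathcal N$. Let $V$ be the set of those $x$ for which some $(z,z^*)\in T_x$ satisfies*
$$\|z\|<M,\qquad\|z^*\|<M,\qquad\gamma_G(z,z^*)<\mu r^p,\qquad h_L(z)<r^p.$$
*Then there is $\rho>0$ such that $(x,H)\in W_{7r}$ whenever $x\in V$, $H\in\mathcal N$ and $d(H,G+\mu h_L)\le\rho$.*

**Proof.** The set $V$ is open by lower semicontinuity. By compactness and strict convexity there is $\kappa>0$ such that, in $\ell_p^m$,
$$\|a\|,\|a'\|\le3r,\quad\Delta_{\|\cdot\|^p}(a,a')\le\kappa\quad\Longrightarrow\quad\|L(a-a')\|\le r.$$
Put $R=R(M)$, and choose $e\in(0,1)$ and $\rho>0$ with
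$$2e+8\rho R^p\le\mu\min\{r^p,\kappa\}.$$

Let $x\in V$, with $(z,z^*)$ as in the statement. Let $d(H,G+\mu h_L)<2\rho$ and $y,y'\in\Omega(x,H,e)$. By (9), $\|y\|,\|y'\|\le R$. On the ball of radius $R$, the functions $H$ and $G+\mu h_L$ differ by at most $2\rho R^p$. Hence (8) yields
$$\mu h_L(y)\le\mu h_L(z)+e+\mu r^p+4\rho R^p\le3\mu r^p,$$
and likewise for $y'$. In particular the minimizers $a,a'$ for $y,y'$ have norm at most $3r$. By the convexity of $G$ and (7),
$$\mu\Delta_{h_L}(y,y')\le\Delta_H(y,y')+8\rho R^p\le2e+8\rho R^p\le\mu\kappa.$$
Now (11) gives $\|y-y'\|\le3r+3r+r$. The pairs $(x,H)$ under consideration form an open set, so they all belong to $W_{7r}$. $\square$

## 3. Main result

**Theorem 5.** *Let $E$ be a Banach space, $(T_x)_{x\in X}$ an admissible family and $y_0:X\to E$ a continuous mapping. Let $p>1$, $t>0$ and $0<\eta<1$. Assume one of the following:*

(a) *$X$ is paracompact;*

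(b) *$X$ is Menger;*

(c) *some weakly compact convex set $Y$ contains $y_0(X)$ and the domains of all $T_x$.*

*Then there are norms $|\cdot|_x$ on $E$ whose powers $H_x=|\cdot|_x^p$ depend continuously on $x$ in the metric $d$, satisfy*
$$\|\cdot\|^p\le H_x\le(1+\eta)\|\cdot\|^p,\tag{13}$$
*and have the following properties.*

(i) *For every $x\in X$ the inclusion*
$$0\in T_x(v)+t\,\partial H_x\big(v-y_0(x)\big)\tag{14}$$
*has exactly one solution $v(x)$, and $v:X\to E$ is norm continuous.*

(ii) *If $\|\cdot\|$ is Gâteaux (Fréchet) differentiable away from $0$, then every $H_x$ is Gâteaux (Fréchet) differentiable.*

(iii) *Let $t=\varepsilon/(p\lambda^p)$ with $\varepsilon,\lambda>0$. If $\langle y^*,y_0(x)-y\rangle\le\varepsilon$ for all $(y,y^*)\in T_x$, then*
$$\|v(x)-y_0(x)\|\le\lambda,\qquad\operatorname{dist}\big(0,T_x(v(x))\big)\le(1+\eta)\frac\varepsilon\lambda.$$

*In cases* (b) *and* (c) *the norm can be chosen independent of $x$ and $t$, and $v$ is then jointly continuous in $(x,t)$. In case* (c) *it depends only on $Y$, $p$ and $\eta$.*

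**Proof.** The operators $y\mapsto t^{-1}T_x(y+y_0(x))$ form an admissible family over $X\times(0,\infty)$. In case (a) we keep $t$ fixed. In cases (b) and (c) we regard $(x,t)$ as the parameter. So in proving (i) and (ii) we may assume that $t=1$ and $y_0=0$. In case (c) the domains then lie in $Y-Y$. Every $H_x$ constructed below has the form (12), which gives (ii).

*Step 1: the scheme for* (a) *and* (b). Start with $G^0_x=\|\cdot\|^p$ and $\rho_0=\eta$. We construct continuous mappings $G^n:X\to\mathcal N$ and $\rho_n:X\to(0,\infty)$ with
$$G_x^n=G_x^{n-1}+\tfrac12\rho_{n-1}(x)\,h_{L_n(x)},\qquad\rho_n\le\tfrac12\rho_{n-1}.$$
Any such sequence converges uniformly to a continuous $x\mapsto H_x$ with $d(H_x,G_x^n)\le\rho_n(x)$ for all $n\ge0$. In particular (13) holds. By Lemma 3 it suffices to arrange that each $x$ satisfies, for infinitely many $n$,
$$H\in\mathcal N,\quad d(H,G_x^n)\le\rho_n(x)\quad\Longrightarrow\quad(x,H)\in W_{7/n}.\tag{15}$$

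At stage $n$ write $r=1/n$, $\mu=\rho_{n-1}/2$ and $G=G^{n-1}$. For $c\in E$ and $M>0$ let $U(c,M)$ be the set of those $x$ for which some $(z,z^*)\in T_x$ satisfies
$$\|z\|<M,\qquad\|z^*\|<M,\qquad\gamma_{G_x}(z,z^*)<\mu(x)r^p,\qquad\|z-c\|<r/2.$$
These sets are open, and they cover $X$ by Lemma 2(b). Note also that
$$c=La,\quad\|a\|\le r/2,\quad\|z-c\|<r/2\quad\Longrightarrow\quad h_L(z)<2(r/2)^p<r^p.\tag{16}$$

*Step 2: case* (a). Take a locally finite partition of unity $(\varphi_j)$ with $\operatorname{supp}\varphi_j\subset U(c_j,M_j)$. Put $\psi_j=\varphi_j/\max_i\varphi_i$ and
$$L_n(x)a=\frac2r\sum_ja_j\psi_j(x)c_j.$$
Here $a$ ranges over $\ell_p(J)$, where $J$ is any finite set containing all $j$ with $\psi_j(x)\ne0$. The function $h_{L_n(x)}$ does not depend on the choice of $J$, and locally one $J$ can be used. On the unit ball of $E$ we have $|h_L^{1/p}-h_{L'}^{1/p}|\le\|L-L'\|$, because the minimizers in (10) have norm at most $1$. Hence $G^n$ is continuous.

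For each $x$ there is $j$ with $\psi_j(x)=1$. By (16) and Lemma 4, applied with $G_x$, $\mu(x)$, $M_j$ and $L_n(x)$, we get $(x,G_x^n)\in W_{7/n}$. This set is open, so near each point of $X$ the implication (15) holds with some constant radius. Glue these constants by a partition of unity, and take the minimum with $\rho_{n-1}/2$. At each point the resulting function $\rho_n$ is at most one of the radii valid there. Thus (15) holds for all $x$ and $n$.

*Step 3: case* (b). Now $G^n$ and $\rho_n$ will be constant. We describe a strategy for the first player in (M). In round $n$ he presents the cover $\{U(c,M)\}$. If the reply is $U(c_1,M_1),\dots,U(c_m,M_m)$, he puts
$$L_na=\frac2r\sum_{j=1}^ma_jc_j,\qquad a\in\ell_p^m.$$
By (16) and Lemma 4 with $M=\max_jM_j$, he can choose a number $\rho_n\in(0,\rho_{n-1}/2]$ such that (15) holds on $\bigcup_jU(c_j,M_j)$. This determines his next cover. Along the play provided by (M), each $x$ satisfies (15) infinitely often.

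*Step 4: case* (c). By the factorization theorem of [3], there are a reflexive space $Z$ and a bounded linear $L:Z\to E$ with $Y-Y\subset L(Z)$. By [22] we may assume that the norm of $Z$ is locally uniformly rotund. Put
$$H=\|\cdot\|^p+\eta\sum_{n\ge1}2^{-n}h_{nL}.$$
We claim that for $y\in L(Z)$ and a bounded net $(y_\alpha)$,
$$\Delta_H(y,y_\alpha)\to0\quad\Longrightarrow\quad y_\alpha\to y.\tag{17}$$
Fix $n$. Then $\Delta_{h_{nL}}(y,y_\alpha)\to0$. Since $h_{nL}$ is the $p$-th power of a seminorm and $s\mapsto s^p$ is strictly convex, $h_{nL}(y_\alpha)\to h_{nL}(y)$. By the first inequality in (11) and local uniform rotundity, the minimizers for $y_\alpha$ converge to the minimizer for $y$. The second inequality gives
$$\limsup_\alpha\|y-y_\alpha\|\le2h_{nL}(y)^{1/p}.$$
If $y=La$, the right side is at most $2\|a\|/n$. This proves (17).

By Lemma 2(c), $T_x+\partial H$ has a zero $v(x)$. It is unique by (7) and (17). Let $x_\alpha\to x$. Choose $v^*\in T_x(v(x))$ with $\gamma_H(v(x),v^*)=0$, and $(z_\alpha,z_\alpha^*)\in T_{x_\alpha}$ converging to $(v(x),v^*)$. By (9) the net $v(x_\alpha)$ is eventually bounded, and by (7)
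$$\Delta_H(v(x_\alpha),z_\alpha)\le\gamma_H(z_\alpha,z_\alpha^*)\to0.$$
Hence $\Delta_H(v(x_\alpha),v(x))\to0$, and $v(x_\alpha)\to v(x)$ by (17).

*Step 5: the estimates.* Return to the original $t$ and $y_0$. Put $w=v(x)-y_0(x)$, and take $u^*\in\partial H_x(w)$ with $-tu^*\in T_x(v(x))$. Then
$$\langle u^*,w\rangle=p|w|_x^p,\qquad\|u^*\|\le(1+\eta)p|w|_x^{p-1}.$$
The assumption in (iii), applied to $(v(x),-tu^*)$, gives $tp|w|_x^p\le\varepsilon$. So $\|w\|\le|w|_x\le\lambda$ and $\|tu^*\|\le(1+\eta)\varepsilon/\lambda$. $\square$

The assumptions on the operators cannot be weakened.

**Proposition 6.** *Let $T_x$, $x\in X$, be maximal monotone, and let $p=2$, $t=1/2$. Suppose that for every $(z,z^*)\in E\times E^*$ and $\eta\in(0,1)$ there are norms satisfying* (13) *for which* (i) *holds for the operators $T_x-z^*$ and $y_0\equiv z$. Then $(T_x)$ is admissible.*

**Proof.** Put $w=v(x)-z$. By (14) there is $w^*$ with $(z+w,z^*+w^*)\in T_x$ and
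$$\langle w^*,w\rangle=-|w|_x^2,\qquad\|w^*\|^2\le(1+\eta)|w|_x^2.$$
Fix $x$. Monotonicity against one fixed point of $T_x$ gives $|w|_x^2\le C(1+|w|_x)$, with $C$ independent of $\eta$. The bracket in (6) at $(z+w,z^*+w^*)$ is at most $\frac\eta2|w|_x^2$. Letting $\eta\to0$ shows that $T_x$ is of type (D).

Now let $(z,z^*)\in T_{x_0}$. Monotonicity forces $w=0$ at $x=x_0$. As $x\to x_0$ we get $w\to0$ by the continuity of $v$, and $\|w^*\|\le2\|w\|\to0$. This is lower semicontinuity. $\square$

**Remark 7.** With only one term, a change of norm is unavoidable in every non-reflexive space. Let $a\in E^*$ not attain its norm, let $Y$ be the unit ball, and let $tp>\|a\|$. A zero $v$ of $a+N_Y+t\,\partial\|\cdot\|^p$ would satisfy $tp\|v\|^p\le\|a\|\|v\|$, so $\|v\|<1$. Then $-a\in t\,\partial\|\cdot\|^p(v)$, and $a$ would attain its norm.

The factor $1+\eta$ in (iii) cannot be replaced by a constant less than $1$. To see this, take $E=\mathbb R$, $T=\varepsilon/\ell+N_{[0,\ell]}$ and $y_0=\ell$, with $\ell$ slightly larger than $\lambda$.

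## 4. Perturbations independent of the parameter

We show that cases (b) and (c) of Theorem 5 are, in the following sense, the only ones in which one norm suffices.

**Theorem 8.** *Let $X$ be a regular Lindelöf space and $Y$ a non-empty closed bounded convex subset of a Banach space $E$. The following are equivalent.*

(α) *$Y$ is weakly compact or $X$ is Menger.*

(β) *For every admissible family over $X$ with domains in $Y$, every continuous $y_0:X\to Y$ and all $p,t,\eta$, conclusion* (i) *of Theorem 5 holds with one norm that satisfies* (13) *and does not depend on $x$.*

(γ) *Let $f_x:Y\to\mathbb R$ be any convex $1$-Lipschitz functions depending continuously on $x\in X$ in the supremum norm. Then for every $\delta>0$ there is a function $g:Y\to[-\delta,\delta]$ such that every $f_x+g$ attains its minimum on $Y$.*

No regularity of $g$ is required in (γ). For Polish $X$ and $Y$ not weakly compact, the condition is thus $\sigma$-compactness of $X$. The implication (γ)⇒(α) is related to the perturbed James theorem [16], where the family consists of all continuous linear functionals. Step 3 below follows the pattern of the proof of Simons' inequality [17].

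**Proof.** Theorem 5 gives (α)⇒(β).

Assume (β). Extend $f_x$ by $+\infty$ outside $Y$ and put $T_x=\partial f_x$. For $(z,z^*)\in T_{x_0}$ and $(y,y^*)\in T_x$,
$$\langle y^*-z^*,z-y\rangle\le2\sup_Y|f_x-f_{x_0}|.$$
So the family is admissible by (D2) and (D3). Apply (β) with a constant $y_0\in Y$ and small $t$. The function $g=tH(\cdot-y_0)$ proves (γ).

Now suppose that (α) fails. We construct a family violating (γ).

*Step 1: convex sets that move away from every point.* By Eberlein's theorem some sequence in $Y$ has no weak cluster point. Let $E_0$ be its closed linear span, and let $z^{**}\in E_0^{**}\setminus E_0$ be a weak\* cluster point of it. Put $4\theta=\operatorname{dist}(z^{**},E_0)>0$.

Take a dense sequence $(z_k)$ in $E_0$, and $z_k^*$ in the unit ball of $E_0^*$ with $\langle z_k^*,z^{**}-z_k\rangle>2\theta$. The sets
$$C_m=\{y\in Y\cap E_0:\ \langle z_k^*,y-z_k\rangle\ge2\theta\text{ for }k\le m\}$$
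are non-empty, closed, convex and decreasing. The function $q=\lim_m\operatorname{dist}(\cdot,C_m)$ is $1$-Lipschitz. It is at least $2\theta$ at each $z_k$, hence on $E_0$. Therefore
$$q(y)\ge\max\{\operatorname{dist}(y,E_0),\,2\theta-\operatorname{dist}(y,E_0)\}\ge\theta\qquad\forall y\in E.$$

Put $q_m=\operatorname{dist}(\cdot,C_m)$ on $Y$, and define $q_s$ for real $s\ge1$ by linear interpolation. Each $q_s$ is convex and $1$-Lipschitz, has minimum $0$, and is bounded by $D=\operatorname{diam}Y$. The mapping $s\mapsto q_s$ is non-decreasing and $D$-Lipschitz in the supremum norm. Finally, $\lim_{s\to\infty}q_s\ge\theta$ pointwise.

*Step 2: the family.* Take countably many open covers witnessing that $X$ is not Menger, and index them by the pairs of integers $n\ge0$, $k\ge1$. Since $X$ is regular and Lindelöf, each cover has a subordinate countable locally finite partition of unity $(\varphi_{n,k,l})_{l\ge1}$. The functions $\sigma_{n,k}=\sum_ll\,\varphi_{n,k,l}$ are continuous and at least $1$.

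For any numbers $m_{n,k}$, the sets $\{\varphi_{n,k,l}>0\}$ with $l<m_{n,k}$ do not cover $X$. So there is $x\in X$ with
$$\sigma_{n,k}(x)\ge m_{n,k}\qquad\forall n,k.\tag{18}$$

Define continuous functions on $X$ by
$$s_0=1,\qquad s_{n+1}=s_n+\sum_{k\ge1}\sigma_{n,k}\max\{0,2-|s_n-k|\}.$$
Then
$$s_{n+1}(x)\ge s_n(x)+\sigma_{n,k}(x)\qquad\text{for }k=\lceil s_n(x)\rceil.\tag{19}$$
In particular $s_n(x)$ increases to infinity. The functions
$$f_x=\sum_{i\ge1}2^{-i}q_{s_i(x)}$$
form a family as in (γ).

*Step 3: no small $g$ works.* Let $|g|\le\theta/4$. For $n\ge0$, $\xi\in[1,\infty)^n$ and $\tau\ge1$ put
$$I_n(\xi,\tau)=\inf_Y\Big(g+\sum_{i=1}^n2^{-i}q_{\xi_i}+2^{-n}q_\tau\Big).$$
As $\tau\to\infty$ these numbers increase to a finite limit $I_n(\xi)$. The functions $I_n(\cdot,\tau)$ are equi-Lipschitz, so the convergence is uniform on $[1,k]^n$. Put $e_n=4^{-n}\theta/16$, and choose $m_{n,k}\ge1$ such that
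$$I_n(\xi)\le I_n(\xi,\tau)+e_n\qquad\forall\xi\in[1,k]^n,\ \tau\ge m_{n,k}.$$

Take $x$ as in (18), and suppose that $v$ minimizes $f_x+g$ on $Y$. Write $s_i=s_i(x)$ and $b_i=q_{s_i}(v)$. The sequence $(b_i)$ is non-decreasing, with limit at least $\theta$.

Let $\xi=(s_1,\dots,s_n)$. For $N>n$ we have
$$f_x\le\sum_{i=1}^n2^{-i}q_{s_i}+2^{-n}q_{s_N}+2^{-N}D,$$
and hence $\inf_Y(f_x+g)\le I_n(\xi)$. For $k=\lceil s_n\rceil$ we have $\xi\in[1,k]^n$, and $s_{n+1}\ge m_{n,k}$ by (18) and (19). Therefore
$$g(v)+\sum_{i\ge1}2^{-i}b_i\le I_n(\xi,s_{n+1})+e_n\le g(v)+\sum_{i=1}^n2^{-i}b_i+2^{-n}b_{n+1}+e_n.$$
Thus $\sum_{i>n}2^{-i}(b_i-b_{n+1})\le e_n$, which implies
$$b_{n+2}-b_{n+1}\le2^{n+1}e_n=2^{-n}\theta/8\qquad(n\ge0).$$
Also $I_0\le\sup g$, because $\min q_\tau=0$. So $b_1\le f_x(v)\le I_0-g(v)\le\theta/2$. Summing, we get $\lim b_i\le\theta/2+\theta/4<\theta$, a contradiction. $\square$

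## 5. Single-valued variational inequalities

In this section $Y$ is non-empty, closed, bounded and convex. We consider the following conditions on $A:X\times Y\to E^*$.

**(A1)** Each $A(x,\cdot)$ is monotone and hemicontinuous.

**(A2)** Condition (4) holds.

**(A3)** Each $T_x=A(x,\cdot)+N_Y$ is of type (D).

**Proposition 9.** *Assume* (A1). *Then each $T_x$ is maximal monotone, and* (A3) *holds in both of the following cases:*

(a) *$Y$ is weakly compact;*

(b) *for each $x$, $A(x,\cdot)=\nabla f+B$, where $f:E\to\mathbb R$ is continuous, convex and Gâteaux differentiable at the points of $Y$, and $B:Y\to E^*$ is monotone and hemicontinuous with relatively weakly compact range.*

*Under* (A1)–(A3) *the family $(T_x)$ is admissible.*

**Proof.** Maximality is classical, and we recall the argument. Let $(z,z^*)$ be monotonically related to $T_x$. Since the values of $N_Y$ are cones, $(z,0)$ is monotonically related to the maximal monotone operator $N_Y$. So $z\in Y$, and Minty's lemma gives $z^*\in T_x(z)$.

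In case (a) write $B=A(x,\cdot)$. By (D1) and (D2) it suffices, in both cases, to check (5) for $B+N_Y$.

Suppose first that $z^{**}$ is outside the weak\* closure of $Y$ in $E^{**}$. The set of $u^*$ with $\langle u^*,z^{**}\rangle>\sup_Yu^*$ is non-empty and open. By the Bishop–Phelps theorem it contains some $u^*\in N_Y(y)$ with $y\in Y$. Then $\langle B(y)+ku^*-z^*,y-z^{**}\rangle\to-\infty$ as $k\to\infty$.

Now let $z^{**}$ be in this closure. In case (a) take $y=z^{**}$. In case (b), the Mackey–Arens and Krein theorems show that $z^{**}$ can be approximated by points of the convex set $Y$ uniformly on weakly compact subsets of $E^*$. Applying this to the weak closure of $B(Y)-z^*$ makes $\langle B(y)-z^*,y-z^{**}\rangle$ arbitrarily small.

Finally let $(z,z^*)\in T_{x_0}$ and $(y,y^*)\in T_x$. By the monotonicity of $A(x,\cdot)$ and $N_Y$,
$$\langle y^*-z^*,z-y\rangle\le\langle A(x,z)-A(x_0,z),z-y\rangle.$$
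So (4) and (D3) give lower semicontinuity. $\square$

Theorem 5 and Minty's lemma now yield the following.

**Corollary 10.** *Let $X$ be paracompact and let* (A1)–(A3) *hold. Let $\varepsilon,\lambda>0$, $p>1$, $0<\eta<1$, and let $y_0:X\to Y$ be continuous and satisfy* (1). *Then there is a continuous $v:X\to Y$ with*
$$\|v(x)-y_0(x)\|\le\lambda,\qquad\langle A(x,v(x)),v(x)-y\rangle\le(1+\eta)\frac\varepsilon\lambda\|v(x)-y\|\quad\forall y\in Y.$$
*If the norm of $E$ is Gâteaux differentiable, then $v(x)$ is the unique solution of the Stampacchia and of the Minty inequality for*
$$A(x,y)+\frac{\varepsilon}{p\lambda^p}\nabla_y|y-y_0(x)|_x^p,$$
*with norms $|\cdot|_x$ as in Theorem 5. They can be taken independent of $x$ if $X$ is Menger or $Y$ is weakly compact.*

If the norm must be kept, the conclusion of [10] holds under the same assumptions.

**Corollary 11.** *Under the assumptions of Corollary 10, let the norm of $E$ be Gâteaux differentiable. Then there are $\mu_n>0$ and continuous $y_n:X\to Y$, converging uniformly to a mapping $v$, such that $v$ satisfies* (3) *and solves both inequalities for $A+\varepsilon\lambda^{-p}\Gamma$, with $\Gamma$ as in* (2).

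**Proof.** We first show that if $(S_x)$ is admissible, $c:X\to E$ is continuous and $k$ is a positive multiple of $\|\cdot\|^p$, then $S_x+\nabla k(\cdot-c(x))$ is admissible. Type (D) follows from (D2). Let $(z,z^*)\in S_{x_0}$ and $u^*=\nabla k(z-c(x_0))$. Take $(z_x,z_x^*)\in S_x$ tending to $(z,z^*)$ as $x\to x_0$. For all $(y,y^*)\in S_x$,
$$\langle y^*+\nabla k(y-c(x))-z_x^*-u^*,z_x-y\rangle\le k(z_x-c(x))+k^*(u^*)-\langle u^*,z_x-c(x)\rangle,$$
where $k^*$ is the conjugate of $k$. The right side tends to $0$, and (D3) gives lower semicontinuity.

Put $\tau=\varepsilon\lambda^{-p}$. Choose $\mu_n>0$ with sum $1$ and $(2\mu_0-1)p\ge1$. Choose $\beta_n\downarrow0$ with $0<2\beta_n\le\tau p\mu_n(2^{-n}\lambda)^{p-1}$. As in [1, 10], define inductively
$$A_0=A,\qquad A_{n+1}(x,y)=A_n(x,y)+\tau\mu_n\nabla_y\|y-y_n(x)\|^p.$$
For $n\ge1$ we choose a continuous $y_n:X\to Y$ such that $(A_n(x,\cdot)+N_Y)(y_n(x))$ contains a functional of norm at most $\beta_n$. This is possible by Theorem 5 with small $t$, since $Y$ is bounded.

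The monotonicity of $A_n(x,\cdot)+N_Y$ gives
$$\tau p\mu_n\|y_{n+1}(x)-y_n(x)\|^{p-1}\le\beta_n+\beta_{n+1}\qquad(n\ge1).$$
So $\|y_{n+1}-y_n\|\le2^{-n}\lambda$. Hence $y_n$ tends uniformly to a continuous $v$, and $\|v-y_n\|\le\lambda$ for $n\ge1$. By monotonicity also $\langle A_n(x,y),y_n(x)-y\rangle\le\beta_n\operatorname{diam}Y$. In the limit we obtain the Minty inequality, and therefore the Stampacchia inequality.

Put $s=\|v(x)-y_0(x)\|$. The Stampacchia inequality at $y=y_0(x)$, together with (1) at $y=v(x)$, gives
$$p\mu_0s^p-p(1-\mu_0)\lambda^{p-1}s\le\lambda^p.$$
By the choice of $\mu_0$ this forces $s\le\lambda$. Thus $\|\Gamma(x,v(x))\|\le p\lambda^{p-1}$, and (3) follows. $\square$

**Remark 12.** The question at the end of [10] asks whether
$$\inf_{z\in Y}\sup_{y\in Y}\langle A(y),z-y\rangle=\inf_{z\in Y}\sup_{y\in Y}\langle A(z),z-y\rangle=0$$
can hold for a weak\* continuous monotone non-gradient operator on a set which is not weakly compact, with a view to extending the principle to such pairs. By Theorem 5 with $t\to0$, these equalities hold on *every* closed bounded convex $Y$ for all operators in Proposition 9(b), and so does the principle. A non-gradient example is $B(y)=\langle a,y\rangle b-\langle b,y\rangle a$, where $a,b\in E^*$ are linearly independent on the span of $Y-Y$.

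Condition (A3) cannot be dropped. Let $Y$ be the set of probability vectors in $\ell_1$, and let $(Ay)_n=\sum_{k>n}y_k-\sum_{k<n}y_k$ be Gossez's operator [12]. Then (1) holds with $\varepsilon=1$, but $\langle Az,z-e_n\rangle\to1$ for every $z\in Y$. So (3) fails for large $\lambda$.

## 6. Application to Nash equilibrium problems

In [10, Theorem 4] the first strategy set is weakly compact, and the perturbation of each player depends on the strategies of the others. Under (A1)–(A3) both restrictions can be removed. We write $x_{-i}$ for the point $x$ with its $i$-th coordinate deleted.

**Theorem 13.** *Let $X_i$, $i=1,\dots,n$, be non-empty closed bounded convex subsets of Gâteaux smooth Banach spaces $E_i$, with $X_2,\dots,X_n$ compact. Let $A_i:\prod_jX_j\to E_i^*$ satisfy* (A1)–(A3) *with variable $x_i$ and parameter $x_{-i}$. Then there are continuous convex Gâteaux differentiable functions $g_i:E_i\to\mathbb R$, with gradients bounded on $X_i$, such that for every $t>0$ some $x\in\prod_jX_j$ satisfies*
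$$\langle A_i(x)+t\nabla g_i(x_i),x_i-y_i\rangle\le0\qquad\forall y_i\in X_i,\quad i=1,\dots,n.$$

**Proof.** Fix $c_i\in X_i$ and apply Theorem 5 with $y_0\equiv c_i$. For $i=1$ the parameter space is compact, so case (b) applies. For $i\ge2$ case (c) applies. We obtain functions $g_i=H_i(\cdot-c_i)$ independent of $x_{-i}$ and $t$. For each $t$ we also obtain continuous solutions $v_i(x_{-i})$ of the $i$-th inequality.

We conclude as in [10]. Given $x_{-1}$, put $x_1=v_1(x_{-1})$, and send $x_{-1}$ to $(v_2(x_{-2}),\dots,v_n(x_{-n}))$. This is a continuous self-map of the compact convex set $X_2\times\dots\times X_n$. A fixed point, provided by Schauder's theorem, gives the required $x$. $\square$

Theorem 8 does not cover parameter spaces which are not Lindelöf.

**Open question.** *Is there a paracompact space $X$, not Lindelöf, for which* (β) *holds for every closed bounded convex subset of every Banach space?*

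## REFERENCES

[1] J. M. Borwein, D. Preiss. A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. *Trans. Amer. Math. Soc.* **303** (1987), 517–527.

[2] F. E. Browder. Existence and approximation of solutions of nonlinear variational inequalities. *Proc. Nat. Acad. Sci. U.S.A.* **56** (1966), 1080–1086.

[3] W. J. Davis, T. Figiel, W. B. Johnson, A. Pełczyński. Factoring weakly compact operators. *J. Funct. Anal.* **17** (1974), 311–327.

[4] R. Deville, G. Godefroy, V. Zizler. A smooth variational principle with applications to Hamilton–Jacobi equations in infinite dimensions. *J. Funct. Anal.* **111** (1993), 197–212.

[5] R. Deville, G. Godefroy, V. Zizler. *Smoothness and Renormings in Banach Spaces.* Longman, 1993.

[6] R. Deville, A. Procházka. A parametric variational principle and residuality. *J. Funct. Anal.* **256** (2009), 3568–3587.

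[7] I. Ekeland. On the variational principle. *J. Math. Anal. Appl.* **47** (1974), 324–353.

[8] P. G. Georgiev. Parametric Borwein–Preiss variational principle and applications. *Proc. Amer. Math. Soc.* **133** (2005), 3211–3225.

[9] P. G. Georgiev. Parameterized variational inequalities. *J. Global Optim.* **47** (2010), 457–462.

[10] P. G. Georgiev. Variational principles for monotone variational inequalities: the single-valued case. *Serdica Math. J.* **49** (2023).

[11] J.-P. Gossez. Opérateurs monotones non linéaires dans les espaces de Banach non réflexifs. *J. Math. Anal. Appl.* **34** (1971), 371–395.

[12] J.-P. Gossez. On the range of a coercive maximal monotone operator in a nonreflexive Banach space. *Proc. Amer. Math. Soc.* **35** (1972), 88–92.

[13] W. Hurewicz. Über eine Verallgemeinerung des Borelschen Theorems. *Math. Z.* **24** (1925), 401–421.

[14] M. Marques Alves, B. F. Svaiter. On Gossez type (D) maximal monotone operators. *J. Convex Anal.* **17** (2010), 1077–1088.

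[15] M. Marques Alves, B. F. Svaiter. On the surjectivity properties of perturbations of maximal monotone operators in non-reflexive Banach spaces. *J. Convex Anal.* **18** (2011), 209–226. Numbering as in arXiv:0805.4609.

[16] J. Saint Raymond. Weak compactness and variational characterization of the convexity. *Mediterr. J. Math.* **10** (2013), 927–940.

[17] S. Simons. A convergence theorem with boundary. *Pacific J. Math.* **40** (1972), 703–708.

[18] S. Simons. Quasidense monotone multifunctions. *Set-Valued Var. Anal.* **26** (2018), 5–26.

[19] P. Szewczak, B. Tsaban. Conceptual proofs of the Menger and Rothberger games. *Topology Appl.* **272** (2020), 107048. Numbering as in arXiv:1904.02736.

[20] H. Topalova, N. Zlateva. Simultaneous perturbed minimization of a convergent sequence of functions. arXiv:2310.19749.

[21] H. Topalova, N. Zlateva. Generic continuity of the perturbed minima of certain parametric optimization problems. arXiv:2410.09526.

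[22] S. L. Troyanski. On locally uniformly convex and differentiable norms in certain non-separable Banach spaces. *Studia Math.* **37** (1971), 173–180.

[23] L. Veselý. A parametric smooth variational principle and support properties of convex sets and functions. *J. Math. Anal. Appl.* **350** (2009), 550–561.
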